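\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diam}{diam}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eb}{\bar{\varepsilon}}
\newcommand{\emax}{\varepsilon_{\max}}

\begin{document}

\title{A Short Stability Proof for Robust Data-Driven
Moving Horizon Estimation of Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof that the data-driven moving
horizon estimation (MHE) scheme of Wolff, Lopez, and M\"uller is practically
robustly exponentially stable. The hypotheses are the original ones: a
controllable and detectable linear system with bounded states and inputs, a
persistently exciting offline input, suitable cost parameters, and a
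sufficiently long horizon. The proof rests on one observation: the state
estimates of two feasible points differ by at most a fixed multiple of the
distance between their least-squares residuals. The resulting bound is uniform
over all offline noise below any prescribed level, and the minimal horizon does
not depend on the data length. It does depend on the prescribed noise level, as
in the original proof. We show that this dependence can be removed for bounded
state constraint sets, but not in general.
\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{oving} horizon estimation (MHE) reconstructs the state of a
dynamical system by fitting a trajectory to the most recent measurements,
subject to known constraints \cite{Rawlings}. For a linear system, the model in
this fit can be replaced by recorded data, since by Willems' fundamental lemma
\cite{Willems} the windows of one sufficiently rich trajectory span all
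trajectories of the window length. Wolff, Lopez, and M\"uller designed such an
estimator, first for exact offline data \cite{WolffECC} and then for noisy
offline data \cite{Wolff}. Their main result \cite[Theorem~2]{Wolff} is that
the latter scheme is practically robustly exponentially stable (pRES).

The proof in \cite{Wolff} follows a pattern from model-based MHE
\cite{Knuefer18,Allan}. The true trajectory bounds the optimal cost,
detectability turns this into an error bound over one horizon, and that bound
is iterated. The middle step is long. It corrects the estimated sequence to a
system trajectory, compares it with the true one, and matches the resulting
terms one by one with a lower bound on the cost obtained from Jensen's
inequality.

The shortest model-based version of this pattern that we know is the Lyapunov
argument of Schiller \emph{et al.} \cite{Schiller}. It requires the estimated
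sequence to obey the true dynamics, which fails for noisy offline data. In
\cite{Liu}, it is transferred to a data-driven scheme with noise-free offline
data. Among more recent works, \cite{Li} reuses the cost bounds of
\cite{Wolff}, \cite{Yao} proves boundedness of the error for a variant with a
truncated loss, and \cite{Duan} analyzes a different estimator for observable
systems under Gaussian noise. We are not aware of a second proof of
\cite[Theorem~2]{Wolff}.

Our contribution is such a proof, under the same assumptions. We keep the outer
pattern and the candidate solution of \cite{Wolff}, and replace the middle step
by one inequality for the \emph{difference of two feasible points}. The input,
the measurements, and the prior all cancel in this difference. Detectability is
therefore needed only for a free response, and neither Jensen's inequality, nor
a Lyapunov function, nor a matching of terms is required. As in \cite{Wolff},
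the minimal horizon depends on the offline noise level, and we show that this
is unavoidable in general.

Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:main} states
the scheme and the theorem. Section~\ref{sec:example} contains the example on
large offline noise, and Section~\ref{sec:conclusion} concludes. The proofs are
in the Appendix.

\section{Preliminaries \& Setup}
\label{sec:setup}
We write $\I_{[a,b]}$ for the integers in $[a,b]$, $|\cdot|$ for the Euclidean
norm and the induced matrix norm, and $|x|_P^2=x^\top Px$. The class
$\mathcal K$ consists of the continuous, strictly increasing functions on
$[0,\infty)$ that vanish at zero. The Hankel matrix $H_L(u_{[0,N-1]})$ has the
stacked windows $(u(j),\dots,u(j+L-1))$, $j\in\I_{[0,N-L]}$, as its columns.

\begin{definition}
The sequence $u_{[0,N-1]}$ is persistently exciting of order $L$ if
$H_L(u_{[0,N-1]})$ has full row rank.
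\end{definition}

The system under consideration is
\begin{equation}
\label{eq:system}
\begin{aligned}
x(t+1)&=Ax(t)+Bu(t),\\
y(t)&=Cx(t)+Du(t),
\end{aligned}
\end{equation}
with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, $y(t)\in\mathbb R^p$, and
unknown matrices. An offline experiment generates a trajectory $(u^d,x^d,y^d)$
of \eqref{eq:system} on $\I_{[0,N-1]}$. The input is recorded exactly. The
recorded states $\tilde x^d$ and outputs $\tilde y^d$ satisfy
\[
|\tilde x^d(j)-x^d(j)|_\infty\le\eb_x,\qquad
|\tilde y^d(j)-y^d(j)|_\infty\le\eb_y
\]
with known bounds, and we put $\eb:=\max\{\eb_x,\eb_y\}$. Online, only $u(t)$
and $\tilde y(t)=y(t)+v(t)$ are available, where $v$ is measurement noise.

We need the following classical rank condition of Willems \emph{et al.}
\cite{Willems}. It is proved in Appendix~\ref{app:rank}, so that no step of
the argument rests on a citation.

\begin{lemma}
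\label{lem:rank}
If $(A,B)$ is controllable and $u^d$ is persistently exciting of order
$L+n+1$, then
\[
G_\ell:=\begin{bmatrix}
H_1(x^d_{[0,N-\ell-1]})\\ H_\ell(u^d_{[0,N-2]})
\end{bmatrix}
\]
has full row rank for every $\ell\in\I_{[1,L]}$.
\end{lemma}

\section{Practical RES Under Noisy Offline Data}
\label{sec:main}
We first recall the scheme of \cite{Wolff}, writing its Hankel constraint one
block row at a time. Let $L\ge1$ be the horizon and $\hat x(0)$ the initial
guess. At time $t\ge1$, let $\ell:=\min\{t,L\}$ and
\[
X_k:=\begin{bmatrix}x^d(\ell-k)&\cdots&x^d(N-1-k)\end{bmatrix},
\quad k\in\I_{[0,\ell]}.
\]
Form $U_k,Y_k,\tilde X_k,\tilde Y_k$ in the same way from
$u^d,y^d,\tilde x^d,\tilde y^d$. The index $k$ counts backward and refers to
time $t-k$. By \eqref{eq:system}, for $k\in\I_{[1,\ell]}$,
\begin{equation}
\label{eq:data}
X_{k-1}=AX_k+BU_k,\qquad Y_k=CX_k+DU_k.
\end{equation}
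With $w:=\sqrt{c_\alpha(\eb_x+\eb_y)}$, the estimator minimizes
\begin{subequations}
\label{eq:mhe}
\begin{align}
J:={}&\rho^\ell|\bar x_\ell-\hat x(t-\ell)|_P^2
+\sum_{k=1}^{\ell}\rho^k|\sigma^y_k|_R^2\nonumber\\
&+c_\sigma\sum_{k=0}^{\ell}|\sigma^x_k|^2+w^2|\alpha|^2
\end{align}
over $\bar x,\alpha,\sigma^y,\sigma^x$, subject to
\begin{align}
U_k\alpha&=u(t-k), && k\in\I_{[1,\ell]},\label{eq:input}\\
\tilde Y_k\alpha&=\tilde y(t-k)-\sigma^y_k, && k\in\I_{[1,\ell]},\\
\tilde X_k\alpha&=\bar x_k+\sigma^x_k,\quad\bar x_k\in\mathbb X,
&& k\in\I_{[0,\ell]}.
\end{align}
\end{subequations}
The set $\mathbb X\subseteq\mathbb R^n$ is known to contain the true state at
all times. It need not be convex or bounded. The estimate $\hat x(t)$ is the
component $\bar x_0$ of any minimizer, whose existence is presupposed, as in
\cite{Wolff}.

Detectability enters through incremental exponential uniform output-to-state
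stability (e-UOSS). Two solutions of \eqref{eq:system} with the same input
differ by a free response, so \cite[Definition~2]{Wolff} reads as follows.

\begin{definition}
System \eqref{eq:system} is e-UOSS with constants $p_0,r_0\ge1$ and
$\eta\in(0,1)$ if, for all $\xi\in\mathbb R^n$ and $t\ge0$,
\begin{equation}
\label{eq:uoss}
|A^t\xi|\le p_0\eta^t|\xi|+r_0\sum_{k=1}^{t}\eta^k|CA^{t-k}\xi|.
\end{equation}
\end{definition}

Such constants exist whenever $(A,C)$ is detectable \cite{Knuefer20}. Indeed,
choose $\Lambda$ such that $F:=A-\Lambda C$ is Schur stable, and take norms in
$A^t\xi=F^t\xi+\sum_{k=1}^tF^{k-1}\Lambda CA^{t-k}\xi$.

The following assumptions are those of \cite{Wolff}, including the conditions
imposed there on $c_\sigma$ and $c_\alpha$.

\begin{assumption}
\label{as:pe}
$(A,B)$ is controllable, and $u^d$ is persistently exciting of order $L+n+1$.
\end{assumption}

\begin{assumption}
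\label{as:det}
$(A,C)$ is detectable, with constants $p_0,r_0,\eta$ in \eqref{eq:uoss}, and
$\eta\le\rho<1$.
\end{assumption}

\begin{assumption}
\label{as:weights}
The weights satisfy $P\succeq p_0I$, $R\succeq r_0I$, $c_\sigma\ge2p_0$, and
\[
c_\alpha\ge\max\Big\{\frac{\eta-\eta^{L+1}}{1-\eta}\,r_0\sqrt p\,(N-1),\;
2p_0\sqrt{nN}\Big\}.
\]
\end{assumption}

\begin{assumption}
\label{as:compact}
The online inputs and states remain in fixed compact sets $\mathbb U$ and
$\tilde{\mathbb X}$.
\end{assumption}

In the stability notion, we make the range of the offline noise explicit.

\begin{definition}
\label{def:pres}
The estimator is pRES up to the level $\emax\in[0,\infty]$ if there are
$c_1,c_2\ge1$, $\lambda_1,\lambda_2\in(0,1)$, and $\gamma\in\mathcal K$ such
that the error $e:=x-\hat x$ satisfies
\begin{equation}
\label{eq:pres}
|e(t)|\le c_1\lambda_1^t|e(0)|
+c_2\sum_{k=0}^{t}\lambda_2^k|v(t-k)|+\gamma(\eb)
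\end{equation}
for all $t\ge0$, all $\hat x(0)$ and $v$, all online trajectories allowed by
Assumption~\ref{as:compact}, all bounds $\eb_x,\eb_y\le\emax$, and all offline
noise within these bounds.
\end{definition}

\begin{theorem}[pRES of data-driven MHE]
\label{thm:main}
For every finite $\emax\ge0$ there is a constant $c>1$, depending only on
$n,p,p_0,r_0,\eta,\rho,P,R$, and $\emax$, with the following property. If
Assumptions~\ref{as:pe}--\ref{as:compact} hold and
\[
L>L_{\min}:=\frac{2\ln c}{\ln(1/\rho)},
\]
then scheme \eqref{eq:mhe} is pRES up to the level $\emax$, with
\[
c_1=c_2=c,\qquad\lambda_1=\lambda_2=c^{1/L}\sqrt\rho,
\]
and $\gamma(s)$ a multiple of $\sqrt s$. If $\mathbb X$ is bounded, the same
holds for $\emax=\infty$.
\end{theorem}

The proof is given in Appendix~\ref{app:proof}. Once the slack variables are
eliminated, the cost has the form $|Mz-b|^2$ with $z=(\bar x,\alpha)$, and the
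argument consists of three observations.
\begin{itemize}
\item[-] For any two feasible points $z$ and $z'$, we have
$|\bar x_0-\bar x_0'|\le K|M(z-z')|$, where $K$ does not depend on the horizon.
\item[-] If $z'$ is a minimizer and $z$ carries the true states, the triangle
inequality turns this into $|e(t)|\le2K|Mz-b|$.
\item[-] This last residual contains only noise terms and the earlier error
$e(t-\ell)$, discounted by $\rho^{\ell/2}$.
\end{itemize}
The second observation is a routine device of least-squares analysis, and the
third is taken from \cite{Wolff}. The simplification comes from the first.

\begin{remark}
Theorem~2 of \cite{Wolff} fixes the offline noise before $L_{\min}$ and the
constants are chosen, and in its proof they depend on $\eb_x,\eb_y$ through the
quantities called $\tilde P_0$ and $\tilde R_0$ there. That result is the case
$\emax=\eb$ of Theorem~\ref{thm:main}. Taken literally,
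\cite[Definition~3]{Wolff} corresponds instead to $\emax=\infty$. In this
reading the result holds for bounded $\mathbb X$, but it is false in general,
as Section~\ref{sec:example} shows.
\end{remark}

\begin{remark}
A longer horizon requires more data by Assumption~\ref{as:pe}, and hence a
larger $c_\alpha$ by Assumption~\ref{as:weights}. In \cite{Wolff}, $c_\alpha$
in turn enters the condition on the horizon. This loop is absent here, because
$L_{\min}$ depends neither on $N$ nor on $c_\alpha$. We have not tried to
minimize the numerical value of $c$.
\end{remark}

\section{A Scalar Example With Large Offline Noise}
\label{sec:example}
We show that, for $\mathbb X=\mathbb R$, no horizon works for all offline noise
levels. Consider
\[
x(t+1)=u(t),\qquad y(t)=x(t),
\]
with $\mathbb U=\tilde{\mathbb X}=[-1,1]$. This system is controllable and
satisfies \eqref{eq:uoss} with $p_0=r_0=1$ and any $\eta$. Fix any $L\ge1$.
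Take an offline input that is persistently exciting of order $L+2$ and ends
with $L+1$ zeros, which can be arranged by appending zeros. Choose any
parameters that satisfy Assumptions~\ref{as:det} and~\ref{as:weights}. Suppose
that the recorded data are
\[
\tilde x^d(N-1-L)=s,\qquad\tilde x^d(N-1)=s^2,
\]
with all other recorded states and all recorded outputs equal to zero. Since
$x^d(N-1)=0$, the bounds $\eb_x=\eb_y=s^2$ are valid for all large $s$. Online,
let $x$, $u$, and $v$ vanish identically, and let $\hat x(0)=1$.

For $t\ge L$, problem \eqref{eq:mhe} can be solved by hand. The output terms
vanish. For $k<L$, the optimal choice is $\bar x_k=\tilde X_k\alpha$. Moreover,
$\tilde X_L\alpha=s\alpha_*$, where $\alpha_*$ is the last entry of $\alpha$.
Minimizing over $\bar x_L$ leaves the cost
\[
\theta\big(s\alpha_*-\hat x(t-L)\big)^2+2c_\alpha s^2|\alpha|^2,
\qquad\frac1\theta:=\frac1{\rho^LP}+\frac1{c_\sigma}.
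\]
Its unique unconstrained minimizer has
$s\alpha_*=\theta\hat x(t-L)/(\theta+2c_\alpha)$ and all other entries zero.
This point satisfies \eqref{eq:input}, because the last entry of each $U_k$ is
zero. Hence
\[
\hat x(t)=\tilde X_0\alpha=s^2\alpha_*
=\frac{s\theta}{\theta+2c_\alpha}\,\hat x(t-L).
\]
For $s>1+2c_\alpha/\theta$, the error grows exponentially along
$t=L,2L,\dots$, whereas the right-hand side of \eqref{eq:pres} is bounded in
$t$ for any choice of the constants and of $\gamma$.

\section{Conclusion}
\label{sec:conclusion}
Under the assumptions of \cite{Wolff}, we derived pRES of data-driven MHE from
one inequality for differences of feasible points, the triangle inequality, and
an induction. The bound is uniform up to any prescribed offline noise level,
and over all levels if the state constraint set is bounded. The example shows
that, without such a constraint, the horizon must in general grow with the
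noise level.

\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}
Let $\eb\le\emax<\infty$. Put $\lambda:=\sqrt\rho$,
$q:=\max\{|P|,|R|\}^{1/2}$, $\kappa:=\sqrt{(n+p)\emax/\eta}$, and
\[
K:=(2+\kappa)\Big(1+p_0+\frac{r_0}{1-\lambda}\Big),\qquad c:=2Kq.
\]
Of Assumption~\ref{as:weights}, we use only the consequences $P\succeq I$,
$R\succeq I$, $c_\sigma\ge1$, and $c_\alpha\ge\eta(N-1)$.

\medskip
\noindent\textbf{Part I: The Error Over One Horizon}

Fix $t\ge1$. The slack variables are determined by $z=(\bar x,\alpha)$, as also
noted in \cite[Remark~2]{Yao}. Eliminating them gives $J=|Mz-b|^2$, where
$Mz-b$ has the blocks
\begin{equation}
\label{eq:blocks}
\begin{aligned}
&\lambda^\ell P^{1/2}\big(\bar x_\ell-\hat x(t-\ell)\big),\\
&\lambda^kR^{1/2}\big(\tilde Y_k\alpha-\tilde y(t-k)\big),
&&k\in\I_{[1,\ell]},\\
&\sqrt{c_\sigma}\,\big(\tilde X_k\alpha-\bar x_k\big),
&&k\in\I_{[0,\ell]},\\
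&w\alpha.
\end{aligned}
\end{equation}
The vector $Mz$ has the same blocks with $\hat x$ and $\tilde y$ deleted.

Let $\Delta$ be any of the matrices $\tilde X_k-X_k$ and $\tilde Y_k-Y_k$. It
has at most $(n+p)(N-1)$ entries, each of modulus at most $\eb$. Since
$w^2\ge\eta(N-1)\eb$, its Frobenius norm is at most $\kappa w$. Thus, for every
$\alpha$,
\begin{equation}
\label{eq:noise}
|\Delta\alpha|\le\kappa\,|w\alpha|.
\end{equation}

\emph{Step 1.} We claim that, for every $z=(\bar x,\alpha)$,
\begin{equation}
\label{eq:key}
U_1\alpha=\dots=U_\ell\alpha=0
\quad\Longrightarrow\quad|\bar x_0|\le K|Mz|.
\end{equation}
Each block of $Mz$ has norm at most $d:=|Mz|$. Together with \eqref{eq:noise},
this gives $|\bar x_\ell|\le\lambda^{-\ell}d$ and
\[
|X_k\alpha-\bar x_k|\le(1+\kappa)d,\qquad
|Y_k\alpha|\le(1+\kappa)\lambda^{-k}d.
\]
In particular, $\xi:=X_\ell\alpha$ satisfies
$|\xi|\le(2+\kappa)\lambda^{-\ell}d$. By \eqref{eq:data} and $U_k\alpha=0$, we
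have $X_0\alpha=A^\ell\xi$ and $Y_k\alpha=CA^{\ell-k}\xi$. Hence
\eqref{eq:uoss} and $\eta\le\lambda^2$ yield
\begin{align*}
|\bar x_0|&\le(1+\kappa)d+|A^\ell\xi|\\
&\le(2+\kappa)\Big(1+p_0\lambda^\ell+r_0\sum_{k=1}^{\ell}\lambda^k\Big)d
\le Kd.
\end{align*}

\emph{Step 2.} As in \cite{Wolff}, define a candidate $z^\circ$ by
$\bar x^\circ_k:=x(t-k)$ and
\[
\alpha^\circ:=G_\ell^\dagger
\begin{bmatrix}x(t-\ell)\\u_{[t-\ell,t-1]}\end{bmatrix},
\]
where $G_\ell^\dagger$ is a right inverse, which exists by
Lemma~\ref{lem:rank}. Then $X_\ell\alpha^\circ=x(t-\ell)$ and
$U_k\alpha^\circ=u(t-k)$ for $k\in\I_{[1,\ell]}$. So $z^\circ$ is feasible, and
\eqref{eq:data} gives
\begin{equation}
\label{eq:true}
X_k\alpha^\circ=x(t-k),\qquad Y_k\alpha^\circ=y(t-k).
\end{equation}
Let $\hat z$ be the minimizer that defines $\hat x(t)$. Both points satisfy
\eqref{eq:input}, so \eqref{eq:key} applies to $z^\circ-\hat z$, whose
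component $\bar x_0$ is $e(t)$. By optimality,
\begin{align}
|e(t)|&\le K\big|(Mz^\circ-b)-(M\hat z-b)\big|\nonumber\\
&\le2K|Mz^\circ-b|.\label{eq:compare}
\end{align}

\emph{Step 3.} By Assumption~\ref{as:compact}, $|\alpha^\circ|\le a$, where
$a>0$ depends only on $\mathbb U$, $\tilde{\mathbb X}$, and the noise-free
matrices $G_1,\dots,G_L$. By \eqref{eq:true}, the three parentheses in
\eqref{eq:blocks} take at $z^\circ$ the values
\[
e(t-\ell),\quad(\tilde Y_k-Y_k)\alpha^\circ-v(t-k),\quad
(\tilde X_k-X_k)\alpha^\circ.
\]
We bound $|Mz^\circ-b|$ by the sum of the norms of its blocks, and use
\eqref{eq:noise} and $|w\alpha^\circ|\le a\sqrt{2c_\alpha\eb}$. Then
\eqref{eq:compare} becomes
\begin{equation}
\label{eq:step}
|e(t)|\le c\lambda^\ell|e(t-\ell)|
+c\sum_{k=1}^{\ell}\lambda^k|v(t-k)|+g\sqrt{\eb},
\end{equation}
where
$g:=2Ka\sqrt{2c_\alpha}\,\big(1+\kappa Lq+\kappa(L+1)\sqrt{c_\sigma}\big)$.

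\medskip
\noindent\textbf{Part II: Induction Over Time}

Since $L>L_{\min}$, the number $\mu:=c^{1/L}\lambda$ lies in $(\lambda,1)$. Put
$\gamma(s):=g\sqrt s/(1-\mu^L)$, which is of class $\mathcal K$, and
\[
\beta(t):=c\mu^t|e(0)|+c\sum_{k=1}^{t}\mu^k|v(t-k)|+\gamma(\eb).
\]
We show that $|e(t)|\le\beta(t)$, which implies \eqref{eq:pres}. This is clear
for $t=0$, and for $1\le t\le L$ it follows from \eqref{eq:step} with
$\ell=t$. For $t>L$, inequality \eqref{eq:step}, the identity
$c\lambda^L=\mu^L$, and the induction hypothesis give
\[
|e(t)|\le\mu^L\beta(t-L)+c\sum_{k=1}^{L}\mu^k|v(t-k)|+g\sqrt{\eb}=\beta(t).
\]

Finally, let $\mathbb X$ be bounded, and apply the above with $\emax=1$. For
$\eb>1$ and $t\ge1$, both $x(t)$ and $\hat x(t)$ lie in $\mathbb X$, so
$|e(t)|\le\diam(\mathbb X)\sqrt{\eb}$. Adding $\diam(\mathbb X)\sqrt s$ to
$\gamma(s)$ therefore covers all noise levels.\hfill$\blacksquare$

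\section{Proof of Lemma~\ref{lem:rank}}
\label{app:rank}
The following is the Cayley--Hamilton argument of \cite{Waarde} in polynomial
form; see also \cite{Berberich}. Suppose that
$[\xi^\top\ \zeta_0^\top\ \cdots\ \zeta_{\ell-1}^\top]\,G_\ell=0$. With
$\zeta(s):=\sum_i\zeta_i^\top s^i$ and the forward shift $S$, this means
\[
\xi^\top x^d+\zeta(S)u^d=0\quad\text{on }\I_{[0,N-\ell-1]}.
\]
Let $\chi(s):=\det(sI-A)$. From $(SI-A)x^d=Bu^d$ we get
$\chi(S)x^d=\adj(SI-A)Bu^d$ on $\I_{[0,N-n-1]}$. Applying $\chi(S)$ to the
displayed relation thus gives $\pi(S)u^d=0$ on $\I_{[0,N-\ell-n-1]}$, where
\[
\pi(s):=\xi^\top\adj(sI-A)B+\chi(s)\zeta(s).
\]
The degree of $\pi$ is less than $L+n$, so its coefficients, padded with zeros,
annihilate all $N-L-n$ columns of $H_{L+n+1}(u^d_{[0,N-1]})$. Persistency of
excitation forces $\pi=0$, that is,
\[
\xi^\top(sI-A)^{-1}B=-\zeta(s).
\]
The left-hand side tends to zero as $s\to\infty$ and the right-hand side is a
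polynomial, so both vanish. Hence all $\zeta_i$ are zero, and expanding in
powers of $1/s$ gives $\xi^\top A^iB=0$ for all $i\ge0$. By controllability,
$\xi=0$.\hfill$\blacksquare$

\end{document}
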